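# IMPROVED CONVERGENCE RATES AND STRONGER ERROR NORMS FOR WEIGHTED $\ell_p$ REGULARIZATION, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear equation $Au=y$, Tikhonov regularization with the $p$-th power of a weighted $\ell_p$ norm, $p\in(1,2)$, is known to converge in that norm with the rates $O(\delta^{1/2})$ and $O(\delta^{p/(p+1)})$ if the derivative of the penalty at the solution lies in the range of $A^*$ and of $A^*A$, respectively. We improve this result in three ways, without assuming sparsity. Under the same hypotheses and parameter choices, $O$ can be replaced by $o$. If $A$ is bounded on a larger weighted space, the same exponents hold in a stronger norm or quasi-norm; for unit weights and $A$ bounded on $\ell_2$, it is that of $\ell_{4(p-1)/p}$. If $A$ also satisfies a lower estimate of some finite order in the associated scale of spaces, both exponents in the penalty norm increase, the second one up to $(p^2-p+2)/(p^2+p)>1/p$. Lower bounds for arbitrary reconstruction methods show that the first statement is best possible in the class of bounded operators and that the index $4(p-1)/p$ cannot be lowered. They also show that all exponents are optimal for their operator classes if the larger space is a weighted $\ell_2$ space and the normalized quotient of the weights tends to zero at most geometrically.

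**Key words.** ill-posed problem, regularization, sparsity, source condition, convergence rates, lower bounds

**AMS subject classifications.** 47A52, 65J20

## 1. Introduction

The subject of this paper is the stable solution of a linear ill-posed equation

$$Au=y,\qquad A:\ell_{p,\omega}\to\ell_2, \tag{1.1}$$

from data with noise level $\delta$. Here $\ell_{p,\omega}$ is a weighted sequence space with $p\in(1,2)$, and $u$ typically contains the wavelet or Fourier coefficients of a function. We study Tikhonov regularization with the penalty $f(u)=\|u\|_{p,\omega}^p$, which is used to promote sparsity [3].

Error estimates for convex penalties are usually stated in terms of Bregman distances [2, 14]. For the present penalty, the rate $O(\delta^{1/2})$ in Hilbert space norms was obtained in [7, 8, 9]. Ramlau and Resmerita [13, Corollary 3.5] proved rates in the norm of $\ell_{p,\omega}$: the error is $O(\delta^{1/2})$ if the solution $\bar u$ satisfies $f'(\bar u)\in R(A^*)$, and $O(\delta^{p/(p+1)})$ if $f'(\bar u)\in R(A^*A)$. Their computations under the second condition suggested a rate of at least $O(\delta^{1/p})$, also for nonsparse solutions.

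The theory of higher order rates has since been extended to general data spaces, intermediate source conditions and iterated methods [5, 6, 12, 15]. These works estimate a Bregman distance, from which one passes to the penalty norm by a convexity inequality. Faster norm rates are known under structural assumptions. For sparse solutions and under an injectivity condition, one has $O(\delta^{1/p})$ in $\ell_2$ [7]. Optimal rates for finitely smoothing operators were derived in [10, 16]. The work closest to ours is that of Miller [10, Theorem 2, Remarks 2.3 and 2.5]. He assumes that $\|Au\|$ is equivalent to a weighted $\ell_2$ norm and obtains rates in interpolation norms. In the penalty norm they go up to $O(\delta^{1/p})$, which is reached under the first source condition.

We keep the method, the source conditions and the parameter choices of [13]. With no further assumption, we will obtain the rates $o(\delta^{1/2})$ and $o(\delta^{p/(p+1)})$. We will also show that no reconstruction method gains a prescribed factor tending to zero for all operators and solutions. Hence larger exponents require information on the operator, and we determine what two standard kinds of information yield.

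The first kind is boundedness of $A$ on a larger weighted space. It yields the exponents $1/2$ and $p/(p+1)$ in a *stronger* norm or quasi-norm, even for noninjective operators. For instance, if $\omega\equiv1$, $p\le4/3$ and $A$ is bounded on $\ell_2$, then both rates hold in $\ell_1$.

The second kind is a lower estimate for $A$, whose order may be $\gamma$ times that of the upper estimate for any finite $\gamma\ge1$. It raises the exponents in the penalty norm to

$$\frac{1+\tau}{2}\quad\text{and}\quad\frac{p+\tau}{p+1},\qquad \tau=\frac{2-p}{2-p+2\gamma(p-1)}. \tag{1.2}$$

For $\gamma=1$, the first number is Miller's exponent $1/p$, while the second one exceeds it. Under the conditions on the spaces listed in Theorem 4.1, all these exponents are optimal for the corresponding classes of operators.

Section 2 introduces the scale of spaces in which errors are measured. The convergence rates are proved in Section 3 and the lower bounds in Section 4. Section 5 interprets the results in $\ell_r$ and Besov spaces, and Section 6 returns to the convolution problem of [13].

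## 2. Notation and assumptions

Let $\Lambda$ be a countably infinite index set. Sequences are real, and their products, powers and inequalities are understood componentwise. For $0<r<\infty$ and positive weights $\omega$, let

$$\|u\|_{r,\omega}=\Big(\sum_{\lambda\in\Lambda}\omega_\lambda|u_\lambda|^r\Big)^{1/r}.$$

This is a quasi-norm if $r<1$. The unweighted version, including $r=\infty$, is denoted by $\|u\|_r$, and the norm of the data space by $\|\cdot\|$.

Throughout, $p\in(1,2)$, $\inf_\lambda\omega_\lambda>0$, and the operator in (1.1) is linear and bounded. We denote by $\bar u$ the solution of (1.1) with minimal penalty. Given $\delta>0$ and data with $\|y^\delta-y\|\le\delta$, let $u_\alpha^\delta$ be the unique minimizer of

$$\tfrac12\|Au-y^\delta\|^2+\alpha f(u),\qquad f(u)=\|u\|_{p,\omega}^p. \tag{2.1}$$

Similarly to [13, Section 5], we fix $p'\in[p,\infty)$ and weights $0<\omega'\le\omega$ such that

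$$\|Au\|\le C\|u\|_{p',\omega'},\qquad u\in\ell_{p,\omega}. \tag{U}$$

This is no restriction, because $p'=p$, $\omega'=\omega$ is always admissible. The exponents dual to $p,p'$ are $q,q'$, and we put

$$m=\frac{q-2}{2}=\frac{2-p}{2(p-1)},\qquad a_\lambda=\frac{(\omega'_\lambda)^{1/p'}}{\omega_\lambda^{1/p}}.$$

The sequence $a$ is bounded. For $t\in\mathbb R$, define the space $X_t$ by

$$\|u\|_{X_t}=\|a^{-t}\omega^{1/p}u\|_{r(t)},\qquad \frac1{r(t)}=\max\Big\{0,\ \frac1p+t\Big(\frac1p-\frac1{p'}\Big)\Big\}. \tag{2.2}$$

Then $X_{-1}=\ell_{p',\omega'}$ and $X_0=\ell_{p,\omega}$. The norms become stronger as $t$ increases, and for $t\ge0$ strictly so if $p'>p$ or $\inf a_\lambda=0$. One computes

$$\frac1{r(m)}=\frac12+\frac m{q'},\qquad \frac1{r(q-1)}=\frac{q-1}{q'}=\frac{1+2m}{q'}. \tag{2.3}$$

The space $X_{q-1}$ is the one which, by [13, Proposition 5.1], contains every $u$ with $f'(u)\in R(A^*)$. Hölder's inequality and the convexity of $t\mapsto1/r(t)$ give

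$$\|u\|_{X_t}\le\|u\|_{X_{t_0}}^{1-\theta}\|u\|_{X_{t_1}}^{\theta},\qquad t=(1-\theta)t_0+\theta t_1,\quad 0\le\theta\le1. \tag{2.4}$$

For $1\le\gamma<\infty$ we will also consider the lower estimate

$$\|u\|_{X_{-\gamma}}\le C\|Au\|,\qquad u\in\ell_{p,\omega}. \tag{L$_\gamma$}$$

Such conditions go back to regularization in Hilbert scales [11]. We let (L$_\infty$) be the empty condition, which every operator satisfies.

The rates will be expressed through $\kappa_1(t)=(q-1-t)/q$ and

$$\kappa(t)=\begin{cases}\dfrac12+\dfrac{m-t}{2(m+\gamma)},&0\le t\le m,\\[2mm] \kappa_1(t),& m\le t<q-1,\end{cases} \tag{2.5}$$

where the first line equals $1/2$ for $\gamma=\infty$. Since $\kappa_1(t)=\frac12+\frac{m-t}{2(m+1)}$, we have $\kappa(t)\le\kappa_1(t)$, with strict inequality if $t<m$ and $\gamma>1$.

The change of variables $u\mapsto\omega^{1/p}u$ transforms (2.1) into a problem with unit weights. It preserves the sequence $a$, the scale and the source conditions. Moreover, multiplying $a$ by a constant changes each norm (2.2) by a constant factor. *In the proofs we therefore assume $\omega\equiv1$ and $a\le1$.* Condition (U) then reads $\|Au\|\le C\|au\|_{p'}$, and duality yields

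$$\|a^{-1}A^*w\|_{q'}\le C\|w\|,\qquad w\in\ell_2. \tag{2.6}$$

We write $\lesssim$ for an inequality up to a constant factor, and $\sim$ if both $\lesssim$ and $\gtrsim$ hold.

## 3. Error estimation

The two source conditions of [13] are

(SC) $\quad f'(\bar u)=A^*\bar w$ for some $\bar w\in\ell_2$,

(SC I) $\quad f'(\bar u)=A^*A\hat v$ for some $\hat v\in\ell_{p,\omega}$.

Instead of bounding the Bregman distance from below by a squared norm, we compare it with a weighted sum of squares. This device, combined with Hölder's inequality, is familiar from the analysis of the $p$-Laplacian [1]. It rests on a standard inequality.

**LEMMA 3.1.** *Let $j(x)=\operatorname{sgn}(x)|x|^{p-1}$. For real $x,z$, not both zero,*

$$|j(x)-j(z)|\sim|x-z|\,(|x|+|z|)^{p-2},$$

*with constants depending only on $p$.*

*Proof.* If $xz\le0$, both sides are comparable to $(|x|+|z|)^{p-1}$. Otherwise we may assume $z=\theta x$ with $x>0$ and $0<\theta\le1$. The claim then follows from $(p-1)(1-\theta)\le1-\theta^{p-1}\le1-\theta$. ∎

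Assume (SC) for the rest of this section, and set

$$e=u_\alpha^\delta-\bar u,\qquad \eta=f'(u_\alpha^\delta)-f'(\bar u),\qquad S=|u_\alpha^\delta|+|\bar u|,\qquad w=\frac{y^\delta-Au_\alpha^\delta}{\alpha}.$$

The optimality condition for (2.1) is $f'(u_\alpha^\delta)=A^*w$, so that $\eta=A^*(w-\bar w)$. Let $D=\langle\eta,e\rangle$ be the symmetric Bregman distance. The components of $\eta$ and $e$ have equal signs, and both vanish where $S$ does. Omitting those indices, we obtain from Lemma 3.1

$$|\eta|\sim|e|S^{p-2},\qquad D\sim\sum_\lambda e_\lambda^2S_\lambda^{p-2},\qquad \|\eta\|_q^q\lesssim D. \tag{3.1}$$

For the last inequality, note that $|e|\le S$ implies $|\eta|\lesssim|e|^{p-1}$, that is, $|\eta|^{q-1}\lesssim|e|$.

To treat both source conditions at once, take any $v\in\ell_{p,\omega}$ and define

$$\varepsilon=\frac\delta\alpha+\|\bar w-Av\|+\alpha^{(p-1)/2}\|v\|_{p,\omega}^{p/2}. \tag{3.2}$$

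We assume $\alpha\le1$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is arbitrary but fixed. The constants below depend only on the scale, $t$, $\gamma$, $\varepsilon_0$, $\|\bar w\|$ and the constants in (U) and (L$_\gamma$).

The next lemma follows the duality argument of Grasmair [5, Theorem 4.4].

**LEMMA 3.2.** *One has*

$$D\lesssim\alpha\varepsilon^2,\qquad\|w-\bar w\|\lesssim\varepsilon,\qquad\|A(e+\alpha v)\|\lesssim\alpha\varepsilon.$$

*Proof.* By the definition of $w$,

$$A(e+\alpha v)+\alpha(w-\bar w)=(y^\delta-y)-\alpha(\bar w-Av), \tag{3.3}$$

and the right-hand side has norm at most $\alpha\varepsilon$. Taking the inner product with $w-\bar w$ gives

$$D+\alpha\|w-\bar w\|^2\le\alpha\varepsilon\|w-\bar w\|+\alpha\|\eta\|_q\|v\|_p.$$

By (3.1) and Young's inequality, the last term is at most $D/2+C\alpha^p\|v\|_p^p\le D/2+C\alpha\varepsilon^2$. This proves the first two estimates. The third one then follows from (3.3). ∎

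We now split the error as $e=e^{(1)}+e^{(2)}$, where $e^{(1)}$ is the restriction of $e$ to

$$I=\{\lambda:\ 2\alpha|v_\lambda|<|e_\lambda|\le|\bar u_\lambda|\}.$$

On $I$ the Bregman distance is a quadratic form with the fixed weights $|\bar u|^{p-2}$. Off $I$ the error can be estimated through its $p$-th power.

**LEMMA 3.3.** *One has*

$$\|e\|_{X_{q-1}}\lesssim\varepsilon,\qquad \|e^{(1)}\|_{X_m}\lesssim\varepsilon\alpha^{1/2},\qquad \|e^{(2)}\|_{X_0}\lesssim(\alpha\varepsilon^2)^{1/p}.$$

*If* (L$_\gamma$) *holds with $\gamma<\infty$, then also $\|e^{(1)}\|_{X_{-\gamma}}\lesssim\alpha\varepsilon$.*

*Proof.* Put $N=S^{p-1}/a$ and $\bar N=|\bar u|^{p-1}/a$. Since $pS^{p-1}\le|A^*w|+|A^*\bar w|$, inequality (2.6) and Lemma 3.2 yield

$$\|\bar N\|_{q'}\le\|N\|_{q'}\lesssim1,\qquad\|\eta/a\|_{q'}\lesssim\varepsilon.$$

We have $S^{2-p}=(aN)^{2m}$ and $q-1=1+2m$. Hence (3.1) gives $a^{1-q}|e|\lesssim(|\eta|/a)N^{2m}$. Hölder's inequality and (2.3) prove the first estimate.

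On $I$ we have $0<S\le3|\bar u|$. Let $x=|\bar u|^{p/2-1}e$ on $I$ and $x=0$ elsewhere. Then $\|x\|_2^2\lesssim D\lesssim\alpha\varepsilon^2$ by (3.1), and $e^{(1)}=Kx$, where $K$ denotes multiplication by $|\bar u|^{1-p/2}=(a\bar N)^m$. Again by Hölder's inequality and (2.3),

$$\|Kx\|_{X_m}=\|\bar N^mx\|_{r(m)}\le\|\bar N\|_{q'}^m\|x\|_2. \tag{3.4}$$

This proves the second estimate.

If $\lambda\notin I$, then $|e_\lambda|\le2\alpha|v_\lambda|$ or $|e_\lambda|>|\bar u_\lambda|$. In the latter case $S_\lambda\le3|e_\lambda|$, and so $|e_\lambda|^p\lesssim e_\lambda^2S_\lambda^{p-2}$. Therefore

$$\|e^{(2)}\|_p^p\lesssim\alpha^p\|v\|_p^p+D\lesssim\alpha\varepsilon^2.$$

Finally, $|e^{(1)}|\le2|e+\alpha v|$ by the definition of $I$. The last assertion thus follows from (L$_\gamma$) and Lemma 3.2. ∎

The error estimate is obtained by interpolating the two parts separately. The idea of combining the regularity of the minimizers with interpolation is also used in [10].

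**PROPOSITION 3.4.** *Assume* (SC), (U) *and* (L$_\gamma$) *with $1\le\gamma\le\infty$. Let $0\le t<q-1$, $\alpha\le1$ and $\varepsilon\le\varepsilon_0$, and put $G=\|e^{(1)}\|_{X_m}/(\varepsilon\alpha^{1/2})$. Then, for some $\tau\in[0,1)$ depending only on $p,t,\gamma$,*

$$\|u_\alpha^\delta-\bar u\|_{X_t}\lesssim\varepsilon\Big(G^{1-\tau}\alpha^{\kappa(t)}+(\alpha\varepsilon^{2-p})^{\kappa_1(t)}\Big)\lesssim\varepsilon\,\alpha^{\kappa(t)}. \tag{3.5}$$

*Proof.* We use (2.4) and Lemma 3.3. Note that both parts of $e$ inherit the bound in $X_{q-1}$.

Let $\theta=t/(q-1)=1-p\kappa_1(t)$. Interpolation between $X_0$ and $X_{q-1}$ gives

$$\|e^{(2)}\|_{X_t}\lesssim(\alpha\varepsilon^2)^{\kappa_1(t)}\varepsilon^\theta=\varepsilon(\alpha\varepsilon^{2-p})^{\kappa_1(t)}.$$

If $t\le m$ and $\gamma<\infty$, we interpolate $e^{(1)}$ between $X_m$ and $X_{-\gamma}$ with $\tau=(m-t)/(m+\gamma)$:

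$$\|e^{(1)}\|_{X_t}\lesssim(G\varepsilon\alpha^{1/2})^{1-\tau}(\alpha\varepsilon)^\tau=\varepsilon G^{1-\tau}\alpha^{\kappa(t)}.$$

For $\gamma=\infty$, the embedding $X_m\subset X_t$ gives the same bound with $\tau=0$.

If $t>m$, we interpolate between $X_m$ and $X_{q-1}$ with $\tau=(t-m)/(m+1)$:

$$\|e^{(1)}\|_{X_t}\lesssim(G\varepsilon\alpha^{1/2})^{1-\tau}\varepsilon^\tau=\varepsilon G^{1-\tau}\alpha^{\kappa(t)}.$$

The quasi-triangle inequality yields the first inequality in (3.5). The second one holds because $G\lesssim1$ and $\kappa\le\kappa_1$. ∎

We show next that $G$ tends to zero. No injectivity of $A$ is needed for this.

**LEMMA 3.5.** *Assume* (SC) *and* (U). *Consider sequences of noise levels, data, parameters $\alpha_n$ and elements $v_n$ such that $\varepsilon_n\le\varepsilon_0$ and $\alpha_n/\varepsilon_n^2\to0$. Then $G_n\to0$.*

*Proof.* Let $\rho_n=\varepsilon_n\alpha_n^{1/2}$. Then $\rho_n\to0$ and $\alpha_n=o(\rho_n)$. By the proof of Lemma 3.3, $e_n^{(1)}/\rho_n=Kx_n$, where the $x_n$ are bounded in $\ell_2$ and vanish off the support of $\bar u$.

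Apply (3.4) on complements of finite sets. Since $q'<\infty$, the tails of $\bar N$ tend to zero in $\ell_{q'}$. It follows that $K$ maps weakly convergent sequences in $\ell_2$ to sequences that converge in $X_m$, and hence in $\ell_p$. As $G_n=\|Kx_n\|_{X_m}$, it suffices to show that every weak cluster point $x$ of $\{x_n\}$ is zero.

Pass to a subsequence with $x_n\rightharpoonup x$, and let $h=Kx$. Since $\|e_n^{(2)}\|_p\lesssim\rho_n^{2/p}=o(\rho_n)$, we have $e_n/\rho_n\to h$ in $\ell_p$. Moreover,

$$\|Ae_n\|\le\delta_n+\alpha_n\|w_n\|\lesssim\alpha_n=o(\rho_n).$$

Thus $Ah=0$. With $z_n=|\bar u|^{1-p/2}\eta_n/\rho_n$, this implies

$$\langle z_n,x\rangle=\rho_n^{-1}\langle\eta_n,h\rangle=\rho_n^{-1}\langle w_n-\bar w,Ah\rangle=0. \tag{3.6}$$

By (3.1), $\eta_n^2|\bar u|^{2-p}\le\eta_n^2S_n^{2-p}\lesssim\eta_ne_n$, so $\{z_n\}$ is bounded in $\ell_2$. If $\bar u_\lambda\ne0$, then $j$ is differentiable at $\bar u_\lambda$, and

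$$z_{n,\lambda}\to p(p-1)|\bar u_\lambda|^{p/2-1}h_\lambda=p(p-1)x_\lambda.$$

If $\bar u_\lambda=0$, then $z_{n,\lambda}=x_\lambda=0$. Consequently $z_n\rightharpoonup p(p-1)x$ in $\ell_2$, and (3.6) yields $x=0$. ∎

We can now state the main result.

**THEOREM 3.6.** *Let $p\in(1,2)$, assume* (U) *and* (L$_\gamma$) *with $1\le\gamma\le\infty$, and let $0\le t<q-1$. For fixed $\bar u$, the following rates hold as $\delta\to0$, uniformly over all data with $\|y^\delta-y\|\le\delta$.*

*i) If* (SC) *holds and $\alpha\sim\delta$, then*

$$\|u_\alpha^\delta-\bar u\|_{X_t}=O\big(\delta^{\kappa(t)}\big).$$

*If $t<m$ and $1<\gamma\le\infty$, then $O$ can be replaced by $o$.*

*ii) If* (SC I) *holds and $\alpha\sim\delta^{2/(p+1)}$, then*

$$\|u_\alpha^\delta-\bar u\|_{X_t}=o\Big(\delta^{\frac{p-1+2\kappa(t)}{p+1}}\Big).$$

*Proof.* i) Take $v=0$ in (3.2). Then $\varepsilon\sim1$, and (3.5) gives the $O$-estimate. Lemma 3.5 applies to every sequence of noise levels tending to zero and every choice of data, so $G\to0$ uniformly. If $t<m$ and $\gamma>1$, then $\kappa_1(t)>\kappa(t)$, and both terms in (3.5) are $o(\alpha^{\kappa(t)})$.

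ii) Take $\bar w=A\hat v$ and $v=\hat v$. Then $\varepsilon\sim\alpha^{(p-1)/2}\to0$ and $\alpha/\varepsilon^2\sim\alpha^{2-p}\to0$. Hence $G\to0$ uniformly, and $\varepsilon^{(2-p)\kappa_1(t)}\to0$. By (3.5), the error is $o(\alpha^{(p-1)/2+\kappa(t)})$. ∎

The cases $t=0$ and $t=m$ give the statements announced in the introduction.

**COROLLARY 3.7.** *Let $\alpha$ be chosen as in Theorem 3.6. Under* (SC) *and* (SC I), *respectively, the error is*

*i) $o(\delta^{1/2})$ and $o(\delta^{p/(p+1)})$ in $\ell_{p,\omega}$, for every bounded operator;*

*ii) $O(\delta^{1/2})$ and $o(\delta^{p/(p+1)})$ in $X_m$, if* (U) *holds;*

*iii) $O(\delta^{(1+\tau)/2})$ and $o(\delta^{(p+\tau)/(p+1)})$ in $\ell_{p,\omega}$, with $\tau$ from* (1.2), *if* (U) *and* (L$_\gamma$) *hold with $\gamma<\infty$.*

For $p'=2$ and $\gamma=1$, part i) of Theorem 3.6 is essentially the limiting case of Miller's result [10], and we do not claim it as new. In that setting, part ii) gives in the penalty norm the larger exponent

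$$\frac{p^2-p+2}{p(p+1)}=\frac1p+\frac{(p-1)^2}{p(p+1)}. \tag{3.7}$$

**REMARK 3.8.** In case i) of Theorem 3.6, Lemma 3.2 gives $\|Au_\alpha^\delta-y\|=O(\delta)$, as in [13]. In case ii) it gives

$$\|Au_\alpha^\delta-y+\alpha A\hat v\|=O(\delta).$$

If $\bar u\neq0$, then $A\hat v\ne0$, and so $\|Au_\alpha^\delta-y\|\sim\delta^{2/(p+1)}$ for small $\delta$. The residual bound $O(\delta)$ stated in [13, Corollary 3.5 ii')] therefore needs the correction term $\alpha A\hat v$.

## 4. Lower bounds

By a reconstruction method we mean any family of maps $R_\delta:\ell_2\to\mathbb R^\Lambda$. This includes Tikhonov regularization with any parameter choice rule. The proof below applies the classical two-point argument (see, e.g., [4, Chapter 3]) successively on disjoint triples of coordinates, so that a single solution is unfavorable for a whole sequence of noise levels.

**THEOREM 4.1.** *Let $p\le p'\le2$, $0\le t<q-1$ and $1\le\gamma\le\infty$. Assume one of the following:*

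*(a) $\gamma=\infty$ and $t\le m$.*

*(b) Along some sequence of distinct indices, $a$ decreases to zero and the quotients of consecutive terms are bounded away from zero. Moreover, $\gamma=\infty$ or $r(-\gamma)\ge2$; the latter is automatic for $p'=2$.*

*(c) $\gamma=\infty$, $p'>p$ and $\omega=\omega'\equiv1$.*

*Fix one of the two source conditions, and let $\mu$ be the corresponding exponent of $\delta$ in Theorem 3.6. Let $\varphi$ be a positive function with $\varphi(\delta)\to0$ as $\delta\to0$. Then there are an injective operator $A$ satisfying* (U) *and* (L$_\gamma$) *and a sequence $\delta_n\to0$ with the following property. For every reconstruction method, there exist $\bar u$ satisfying the source condition and data $y_n$ such that $\|y_n-A\bar u\|\le\delta_n$ for all large $n$ and*

$$\frac{\|R_{\delta_n}(y_n)-\bar u\|_{X_t}}{\varphi(\delta_n)\,\delta_n^{\mu}}\to\infty.$$

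*Proof.* We first treat (a) and (b). Put $\nu=0$ for (SC) and $\nu=(p-1)/2$ for (SC I), so that $\mu=(\nu+\kappa(t))/(1+\nu)$. Let $c_n=2^{-n}$. All constants are independent of $n$.

*Choice of the parameters.* We will select pairwise distinct indices $\lambda_0,i_n,j_n,k_n$, numbers $1\ge\alpha_n\downarrow0$ and a sequence $0<b\le a$. Write

$$h_n=a_{i_n},\qquad\beta_n=\alpha_n^{1/2}h_n^{-m},\qquad\delta_n=\alpha_n^{1+\nu},$$

and let $\zeta_n=\alpha_n^{1/q}$ for (SC) and $\zeta_n=\alpha_n^\nu$ for (SC I). In both cases,

$$\zeta_n^q\,\alpha_n^{\nu(q-1)}=\delta_n. \tag{4.1}$$

We require

$$\beta_n\le h_n\le a_{j_n},\qquad b_{i_n}+b_{j_n}\lesssim\beta_n,\qquad b_{k_n}\lesssim\zeta_n\lesssim a_{k_n}, \tag{4.2}$$

$$\varphi(\delta_n)\,\alpha_n^{\kappa(t)}\le c_n^q\,\alpha_n^{1/2}h_n^{m-t}. \tag{4.3}$$

In case (a), choose any distinct indices with $a_{i_n}\le a_{j_n}$. Since $\kappa(t)=1/2$, every sufficiently small $\alpha_n$ satisfies (4.3), $\beta_n\le h_n$ and $\zeta_n\le a_{k_n}$. Set $b_{i_n}=b_{j_n}=\beta_n$, $b_{k_n}=\zeta_n$, and $b=a$ at all other indices.

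In case (b), we may assume that (a) does not apply. Let $\gamma_0=\gamma<\infty$ if $t\le m$, and $\gamma_0=1$ if $t>m$. Take $j_n,i_n$ to be consecutive members of the given sequence of indices, and set

$$b=a^{\gamma_0},\qquad\alpha_n=h_n^{2(m+\gamma_0)}.$$

Then $a_{j_n}\sim h_n$, $\beta_n=h_n^{\gamma_0}$ and $\alpha_n^{1/2}h_n^{m-t}=\alpha_n^{\kappa(t)}$. Among the first three members of the sequence at which $a\le\zeta_n$, choose $k_n$ different from $i_n$ and $j_n$. If $i_n$ is taken far enough along the sequence, then $a_{k_n}\sim\zeta_n$, all three indices are new, and $\varphi(\delta_n)\le c_n^q$. Thus (4.2) and (4.3) hold.

*The operator.* Denote the unit vectors by $\mathbf 1_\lambda$, and let

$$g=\mathbf 1_{\lambda_0}+\sum_n2c_nh_n(\mathbf 1_{i_n}+\mathbf 1_{j_n}),\qquad d_n=\beta_n(\mathbf 1_{i_n}-\mathbf 1_{j_n})+\zeta_n\mathbf 1_{k_n}.$$

Identifying $\mathbb R\oplus\ell_2\oplus\ell_2$ with $\ell_2$, define

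$$Au=\big(\langle g,u\rangle,\ \{\langle d_n,u\rangle\}_n,\ bu\big).$$

By (4.2), $g/a\in\ell_2$ and $|d_n|\lesssim a$. The $d_n$ have disjoint supports of size three. Hence $\|Au\|\lesssim\|au\|_2\le\|au\|_{p'}$, which is (U). The operator is injective because $b>0$. If $\gamma<\infty$, then

$$\|u\|_{X_{-\gamma}}\le\|a^\gamma u\|_2\le\|bu\|_2\le\|Au\|, \tag{4.4}$$

which is (L$_\gamma$).

*A family of solutions.* For a sequence of signs $\sigma=\{\sigma_n\}$, put

$$\xi^\sigma=A^*\big(1,\{\sigma_nc_n\}_n,0\big)\quad\text{for (SC)},\qquad \xi^\sigma=A^*A\Big(\mathbf 1_{\lambda_0}+\sum_n\sigma_nc_n\mathbf 1_{k_n}\Big)\quad\text{for (SC I)}.$$

Then $u^\sigma=\operatorname{sgn}(\xi^\sigma)|\xi^\sigma|^{q-1}$ belongs to $\ell_p$, and $f'(u^\sigma)=p\xi^\sigma$. So $u^\sigma$ satisfies the chosen source condition. In both cases,

$$\xi^\sigma_{i_n}=c_n(2h_n+\sigma_n\alpha_n^\nu\beta_n),\qquad \xi^\sigma_{j_n}=c_n(2h_n-\sigma_n\alpha_n^\nu\beta_n),\qquad \xi^\sigma_{k_n}=\sigma_n\theta_n,$$

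where $\theta_n=c_n\zeta_n$ for (SC) and $\theta_n=c_n(\zeta_n^2+b_{k_n}^2)$ for (SC I). In particular, $\theta_n\lesssim c_n\alpha_n^\nu\zeta_n$. The remaining components do not depend on $\sigma$.

Since $\alpha_n^\nu\beta_n\le h_n$, the components at $i_n$ and $j_n$ are positive. It follows that, for some $u^0\in\ell_p$ independent of $\sigma$,

$$u^\sigma=u^0+\sum_n\sigma_nz_n,\qquad z_n=\Delta_n(\mathbf 1_{i_n}-\mathbf 1_{j_n})+\theta_n^{q-1}\mathbf 1_{k_n}.$$

Here, by the mean value theorem and $q-2=2m$,

$$\Delta_n=\frac{c_n^{q-1}}2\Big[(2h_n+\alpha_n^\nu\beta_n)^{q-1}-(2h_n-\alpha_n^\nu\beta_n)^{q-1}\Big]\sim c_n^{q-1}\alpha_n^{\nu+1/2}h_n^m. \tag{4.5}$$

Observe that $\langle g,z_n\rangle=0$. Therefore (4.1), (4.2) and (4.5) give

$$\|Az_n\|\lesssim\beta_n\Delta_n+\zeta_n\theta_n^{q-1}\lesssim c_n^{q-1}\delta_n. \tag{4.6}$$

*Choice of the signs.* Let a reconstruction method be given. Once $\sigma_1,\dots,\sigma_{n-1}$ are fixed, put $y_n=A(u^0+\sum_{l<n}\sigma_lz_l)$ and choose $\sigma_n$ such that

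$$\big|R_{\delta_n}(y_n)_{i_n}-u^0_{i_n}-\sigma_n\Delta_n\big|\ge\Delta_n.$$

Let $\bar u=u^\sigma$. By (4.6), $\|y_n-A\bar u\|\le C\delta_n\sum_{l\ge n}c_l^{q-1}$, which is at most $\delta_n$ for large $n$. On the other hand, (4.5) and (4.3) imply

$$\|R_{\delta_n}(y_n)-\bar u\|_{X_t}\ge h_n^{-t}\Delta_n\gtrsim2^n\varphi(\delta_n)\,\alpha_n^{\nu+\kappa(t)}=2^n\varphi(\delta_n)\,\delta_n^\mu.$$

This settles (a) and (b).

*Case (c).* Here $X_t=\ell_{r(t)}$. Partition $\Lambda$ into sets $J_k$ of cardinality $2^k$, $k\ge1$, and define

$$(Ex)_\lambda=2^{-k/p}x_k\quad(\lambda\in J_k),\qquad(Pu)_k=2^{-k/q}\sum_{\lambda\in J_k}u_\lambda.$$

Then $PE$ is the identity, $EP$ averages over the sets $J_k$, and $f'(Ex)=P^*f'(x)$. With $\tilde a_k=2^{-k(1/p-1/p')}$, one has

$$\|Ex\|_{r(s)}=\|\tilde a^{-s}x\|_{r(s)},\qquad s\ge-1.$$

The scale on $\mathbb N$ generated by $\tilde a$ satisfies (b). Let $\tilde A$ be the operator constructed for it, and set $Au=(\tilde APu,\ u-EPu)$. This operator is injective. It satisfies (U), since $EP$ is a contraction on $\ell_{p'}$ and an orthogonal projection on $\ell_2$. The identities $AEx=(\tilde Ax,0)$ and $A^*(w,0)=P^*\tilde A^*w$ show that either source condition passes from $x$ to $Ex$.

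Given a method $R_\delta$ for $A$, let the $k$-th component of $\tilde R_\delta(y)$ be a minimizer of

$$s\mapsto\sum_{\lambda\in J_k}\big|R_\delta(y,0)_\lambda-2^{-k/p}s\big|^{r(t)}.$$

By the quasi-triangle inequality, $\|E(\tilde R_\delta(y)-x)\|_{r(t)}\lesssim\|R_\delta(y,0)-Ex\|_{r(t)}$ for every $x$. The assertion follows by applying case (b) to $\tilde R_\delta$. ∎

Case (a) with $p'=p$, $\omega'=\omega$ and $t=0$ is the setting of [13, Corollary 3.5]. It shows that Corollary 3.7 i) cannot be improved even by a logarithmic factor. In cases (b) and (c), the exponents $1/2$ and $p/(p+1)$ fail in $X_t$ for every $t>m$. Thus $X_m$ is the smallest space of the scale for which Corollary 3.7 ii) is true. Note that these are statements about classes of operators. A particular operator may allow faster convergence.

## 5. Interpretation of the error norms

Consider first unit weights and an operator which is bounded on $\ell_2$.

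**COROLLARY 5.1.** *Let $\omega\equiv1$, let $A:\ell_2\to\ell_2$ be bounded, and let $2(p-1)<r\le p$. Put*

$$\kappa=\min\Big\{\frac12,\ \frac{r-2(p-1)}{r(2-p)}\Big\}.$$

*With the parameter choices of Theorem 3.6, $\|u_\alpha^\delta-\bar u\|_r$ is $O(\delta^\kappa)$ under* (SC) *and $o(\delta^{(p-1+2\kappa)/(p+1)})$ under* (SC I). *Neither exponent can be increased for this class of operators, whatever reconstruction method is used.*

*Proof.* Take $p'=2$, $\omega'\equiv1$ and $\gamma=\infty$. Then $X_t=\ell_r$ for $t=\frac{2(p-r)}{r(2-p)}\in[0,q-1)$, and $\kappa(t)=\min\{1/2,\kappa_1(t)\}=\kappa$. Apply Theorem 3.6 and Theorem 4.1 (c). ∎

Hence the exponents of [13] persist in $\ell_r$ precisely for $r\ge4(p-1)/p$. In $\ell_1$ one has $\kappa=1/2$ for $p\le4/3$, and $\kappa=(3-2p)/(2-p)$ for $4/3<p<3/2$.

Now let $\Lambda$ index a wavelet basis in dimension $d$, with level $|\lambda|$, and write

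$$\|u\|_{b^s_r}=\big\|\{2^{|\lambda|(s+d/2-d/r)}u_\lambda\}\big\|_r.$$

This is the sequence norm associated with the Besov space $B^s_{r,r}$. Let $f=\|\cdot\|_{b^s_p}^p$ with $s_0=s+d/2-d/p>0$. If $A$ is bounded on $\ell_2$, then $X_t=b^{(1+t)s}_{r(t)}$ for $t\ge0$, and in particular

$$X_m=b^{sq/2}_{4/q}.$$

The exponents of [13] therefore hold in a space whose smoothness index is $q/2$ times that of the penalty. For $p=4/3$, a penalty in $b^s_{4/3}$ gives these rates in $b^{2s}_1$.

More generally, suppose that

$$\|u\|_{b_2^{-s_2}}\lesssim\|Au\|\lesssim\|u\|_{b_2^{-s_1}},\qquad0\le s_1\le s_2<\infty. \tag{5.1}$$

Then (U) holds with $p'=2$ and $a_\lambda=2^{-|\lambda|(s_0+s_1)}$, and (L$_\gamma$) holds with $\gamma=(s_0+s_2)/(s_0+s_1)$. The error in the penalty norm has the exponents (1.2), which exceed those of [13] however large $s_2$ is. They are optimal for the class (5.1), because the operator in Theorem 4.1 (b) belongs to this class by (4.4).

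## 6. A convolution problem

The periodic convolution operator used in [13, Section 7.2] satisfies

$$\|Au\|^2=2\pi^2\sum_{k\ge1}k^{-4}\big(u_{k,c}^2+u_{k,s}^2\big),$$

where $u_{k,c}$ and $u_{k,s}$ are the cosine and sine coefficients. The constant coefficient vanishes in $\bar u$ and in all minimizers, so it can be discarded. Then (U) and (L$_1$) hold with $p'=2$ and $\omega'_k=k^{-4}$.

In [13, Example 7.7], one has $p=3/2$, $\omega_k=k$ and (SC I), and the exponent proved there is $3/5$. By (3.7), the error is $o(\delta^{11/15})$, for this operator and for every operator obeying the same two-sided estimate. Within this scale, (1.2) and Theorem 4.1 (b) show that (SC I) guarantees the rate $O(\delta^{1/p})=O(\delta^{2/3})$ suggested in [13] exactly when $\gamma\le5/2$.

**REMARK 6.1.** The convolution operator itself does better than the worst member of its class, since $A^*A$ is diagonal. In the normalized variables, write $A^*A=\operatorname{diag}(s_\lambda^2)$. Then (SC I) gives $p|\bar u|^{p-1}=s^2|\hat v|$, and so $|e^{(1)}|^{p+1}\le(se^{(1)})^2|\hat v|$. For $\alpha\sim\delta^{2/(p+1)}$, Hölder's inequality and Lemma 3.2 yield

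$$\|e^{(1)}\|_p^{p+1}\le4\|A(e+\alpha\hat v)\|^2\|\hat v\|_p\lesssim\delta^2,$$

while $\|e^{(2)}\|_p\lesssim\alpha$ by Lemma 3.3. The error is therefore $O(\delta^{2/(p+1)})$, that is, $O(\delta^{4/5})$ in the example. These estimates concern exact minimizers as $\delta\to0$. The smaller slope $0.66$ reported in [13] was fitted to iteratively computed approximations over a finite range of noise levels.
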